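# Phase retrieval via second-order cone programming: the exponents 6/5 and 4/3

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how many measurements lifted phase retrieval needs when the semidefinite constraint is replaced by second-order cone constraints. The starting point is the group-sparse relaxation of Lauer and Ohlsson, in which each group of variables estimates a multiple of the signal. We form the groups along the measurement vectors, so that the moduli of these multiples are known, and require each group to be compatible with the data. For Gaussian measurements in dimension $n$, the resulting feasibility problem is exact from $O(n^{6/5})$ measurements in the real case and from $O(n^{4/3})$ in the complex case, and both exponents are sharp. We also determine, up to logarithmic factors, the thresholds of all intermediate relaxations up to the semidefinite one, their sensitivity to noise, and the effect of sparsity.

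## 1 Introduction

In phase retrieval, a vector $x_0$ of $\mathbb R^n$ or $\mathbb C^n$ must be found from the intensities $y_i=|q_i^Hx_0|^2$, $i=1,\dots,N$. These equations are linear in $x_0x_0^H$, but underdetermined unless $N$ is of order $n^2$. The usual remedy is a semidefinite constraint. Lauer and Ohlsson [14] proposed instead to minimize a sum of norms of overlapping groups of lifted variables, which only requires Second-Order Cone Programming (SOCP). Each of their groups estimates a multiple of $x_0$, but their program only exploits the fact that most of these multiples vanish. Here, we ask what is gained by also requiring the groups to be compatible with the measurements.

**Related work.** With the full semidefinite constraint, $O(n)$ Gaussian measurements leave $x_0x_0^H$ as the only feasible point [6]; see also [10, 21]. PhaseMax [2, 12] reaches the same order without lifting, but needs an anchor correlated with $x_0$, usually obtained from an eigenvector computation. With a random anchor, the guarantee of [12] requires order $n^{3/2}$ measurements. To our knowledge, this is the best bound for general signals among linear and second-order cone relaxations that use no preliminary estimate. For $k$-sparse signals, entrywise $\ell_1$ penalties lead to order $k^2\log n$ [8, 15], while the order $kn$ appears in [17] as a limit of row-wise penalties.

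Replacing a semidefinite constraint by constraints on small principal submatrices is classical [13]. Such cones are known to approximate the semidefinite cone poorly, both in distance [5] and in Gaussian width [11, 19]. These results do not determine recovery thresholds when the cone is built from the measurement vectors themselves.

**Contribution.** We study the relaxation in which all $r\times r$ principal submatrices of $(q_i^HXq_l)_{i,l}$ are positive semidefinite. For $r=2$, this is an SOCP, and even a linear program for real noiseless data. The thresholds for Gaussian measurements are as follows, up to logarithmic factors. The first and third rows concern $k$-sparse signals whose nonzero entries have equal moduli.

| Relaxation | Real | Complex |
|---|---|---|
| Group-sparse program of [14] | $kn$ | $kn$ |
| Level $r=2$, any signal | $n^{6/5}$ | $n^{4/3}$ |
| Both combined | $\min(kn,n^{6/5})$ | $\min(kn,n^{4/3})$ |
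| Level $r$, any signal | $n(n/r)^{1/5}$ | $n(n/r)^{1/3}$ |

The first row is the baseline suggested by [17], and the other three are the contribution. For a fixed signal, the upper bounds carry no logarithm. In particular, they improve on the exponent $3/2$ above. The lower bounds show that a polynomial gap with semidefinite programming remains for these relaxations, and that its exponent depends on the field.

**Paper organization.** Section 2 presents the relaxation for real data, and Sect. 3 extends it to complex data and higher levels. Section 4 contains the main recovery proof, which allows for noise. Section 5 returns to sparse signals. Lemmas and the longer remaining proofs are in the appendices.

**Notations.** The field is $\mathbb F=\mathbb R$ (with $\beta=1$) or $\mathbb F=\mathbb C$ (with $\beta=2$). The $q_i$ are independent standard Gaussian vectors: $\mathbb Eq_iq_i^H=I$, with circular symmetry if $\beta=2$. We write $\mathbb H^n$ for the Hermitian matrices over $\mathbb F$, $\mathcal A(X)=(q_i^HXq_i)_{i\le N}$ and $X_0=x_0x_0^H$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, while $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_{\psi_1}$ are the Frobenius, nuclear and subexponential norms. The orthogonal projector on $V$ is $P_V$, and the $e_j$ are coordinate vectors. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change between occurrences. Throughout, $n$ exceeds an absolute constant and $n\le N\le n^2$.

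## 2 The real case

### 2.1 Convex relaxation

We identify the Veronese variables of [14] with the entries of a matrix $X\in\mathbb H^n$. The $j$th group is then the column $Xe_j$, and the program of [14] reads

$$\min_{X\in\mathbb H^n}\ f(X)=\sum_{j=1}^n\|Xe_j\|_{(j)}\quad\text{s.t.}\quad \mathcal A(X)=y,\quad X_{jj}\ge0\ \ (j\le n),\tag{1}$$

where the $\|\cdot\|_{(j)}$ are weighted Euclidean norms.

A group $Xu$ can be formed along any direction $u$, and it estimates $(u^Tx_0)x_0$. For $u=q_l$, the factor in front of $x_0$ has the known modulus $\sqrt{y_l}$. The $i$th intensity of this group should therefore equal $y_iy_l$. Relaxing this equality gives

$$\text{find } X\in\mathbb H^n\quad\text{s.t.}\quad \mathcal A(X)=y,\quad |q_i^HXq_l|\le\sqrt{y_iy_l}\ \ (i<l\le N).\tag{2}$$

The ratios $q_i^HXq_l/\sqrt{y_iy_l}$ correspond to the variables of PhaseCut [21]. Here, they are only required to have modulus at most one.

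### 2.2 Analysis

**Theorem 1.** *Let $\mathbb F=\mathbb R$ and fix a unit vector $x_0$.*

1. *If $N\ge Cn^{6/5}$, then $X_0$ is the unique solution to (2) with probability at least $1-Ce^{-cn}$.*
2. *If $N\le cn^{6/5}/(\log n)^{1/5}$, then, with probability at least $1-C/n$, (2) has a solution $G$ with $Gx_0=0$ and $\operatorname{tr}G=1$.*

*Proof.* Take $\beta=1$ and $r=2$ in Theorems 2 and 3 below. ∎

The exponent has the following heuristic explanation. A matrix that fits the data while ignoring $x_0$ needs a Frobenius norm of order $\sqrt N/n$. On the other hand, the $Cn$ smallest amplitudes $\sqrt{y_i}$ are of order $\eta=n/N$, and the inequalities between them limit this norm to order $\eta^2$. The two quantities meet at $N=n^{6/5}$. Small intensities are also the basis of the null-vector initialization [7], but (2) uses them without selecting them.

## 3 The complex case and higher levels of relaxation

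For complex data, (2) is an SOCP. The $Cn$ smallest amplitudes are now of order $\sqrt{n/N}$, which changes the threshold. We treat both fields within a family of relaxations.

**Definition 1.** For $2\le r\le n$, let $\mathcal K_r$ be the cone of all $X\in\mathbb H^n$ such that $u^HXu\ge0$ whenever $u$ is a linear combination of at most $r$ of the $q_i$. The *relaxation of level $r$* is

$$\text{find } X\in\mathcal K_r\quad\text{s.t.}\quad\mathcal A(X)=y.\tag{3}$$

Level 2 is (2), and level $n$ is almost surely the semidefinite relaxation. Set

$$\gamma=\frac{\beta}{\beta+4},\qquad N_r=n\left(\frac nr\right)^{\gamma}.$$

**Theorem 2.** *Fix $x_0\in\mathbb F^n$. If $N\ge CN_r$, then $X_0$ is the unique solution to (3) with probability at least $1-Ce^{-cn}$. If $N\ge CN_r\log n$, this holds for all $x_0$ simultaneously, with the same probability.*

*Proof.* This is the case $\varepsilon=0$ of Theorem 4. ∎

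For $r=n$ and a fixed signal, we find the order $n$ of [6]. The next result is the converse (proof in Appendix B.1).

**Theorem 3.** *Fix a unit vector $x_0$, and let $2\le r\le n/\log^{12}n$ and $N\le cN_r/(\log n)^\gamma$. With probability at least $1-C/n$, (3) has a solution $G$ such that*

$$Gx_0=0,\qquad \operatorname{tr}G=1,\qquad \|G\|_F\le C\sqrt N/n,$$

*and all $r\times r$ principal submatrices of $G$ are positive semidefinite.*

Thus, below the threshold, even approximate recovery is not guaranteed, and the trace does not distinguish $G$ from $X_0$. Taking $\beta=r=2$ gives the following.

**Corollary 1.** *For $\mathbb F=\mathbb C$, Theorem 1 holds with the conditions $N\ge Cn^{4/3}$ and $N\le cn^{4/3}/(\log n)^{1/3}$, respectively.*

It matters that the submatrices are taken along the measurement vectors. For $r$ as in Theorem 3, Lemma 4 with $V=x_0^\perp$, $b_i=y_i$ and $\mu=1$ shows that constraining only the $r\times r$ principal submatrices of $X$ fails up to $N=cn^2/(r\log n)$.

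## 4 Stable recovery in the presence of noise

Assume now that $\|y-\mathcal A(X_0)\|_\infty\le\varepsilon$, and consider

$$\text{find } X\in\mathcal K_r\quad\text{s.t.}\quad\|\mathcal A(X)-y\|_\infty\le\varepsilon.\tag{4}$$

For $r=2$, this is still an SOCP.

### 4.1 Stability

The analysis uses a set of measurement vectors which, once rescaled, surround the signal.

**Definition 2.** Let $x$ be a unit vector. A nonempty set $J\subset\{1,\dots,N\}$ is *$\eta$-balanced* for $x$ if $|x^Hq_i|\ge\eta/2$ for all $i\in J$, and the vectors $p_i=q_i/(x^Hq_i)$ and $\zeta_i=\eta(p_i-x)\in x^\perp$ satisfy

$$\frac1{|J|}\sum_{i\in J}(\Re\, h^H\zeta_i)_+\ge\frac{\|h\|}{10}\quad\text{for all }h\perp x,\qquad \Big\|\frac1{|J|}\sum_{i\in J}\zeta_i\Big\|\le4.\tag{5}$$

**Theorem 4.** *Fix $x_0\in\mathbb F^n$ and let $N\ge CN_r$. With probability at least $1-Ce^{-cn}$, for all $\varepsilon\ge0$ and all $y$ as above, every solution $X$ to (4) obeys*

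$$\|X-X_0\|_F\le C\Lambda\varepsilon,\qquad \Lambda=1+\frac n{\sqrt{rN}}.$$

*If $N\ge CN_r\log n$, this holds for all $x_0$ simultaneously, with the same probability.*

*Proof.* Let $\ell=1$ for the first statement and $\ell=\log n$ for the second. Set $\eta=(C_1\ell n/N)^{1/\beta}$, with $C_1$ from Lemma 2. Since $\beta/2\le1$ and $N\ge N_r$,

$$(\eta^2\Lambda)^{\beta/2}\le C_1\ell\left[\frac nN+\Big(\frac{N_r}N\Big)^{1+\beta/4}\right]\le \frac{2C_1\ell N_r}{N}.\tag{6}$$

Hence $\eta^2\Lambda$ can be made smaller than any given absolute constant. We work on the events of Lemma 1, with $\rho=2$, and of Lemma 2.

Write $x_0=\|x_0\|x$ with $\|x\|=1$, and let $J$ be $\eta$-balanced for $x$. With $P=I-xx^H$, define

$$H=X-X_0,\qquad M=PHP,\qquad L=H-M.$$

Then $\|\mathcal A(H)\|_\infty\le2\varepsilon$, the rank of $L$ is at most 2, and $|x^HHx|\le\|L\|_F$.

For $i,j\in J$, the vector $w_{ij}=\zeta_i-\zeta_j=\eta(p_i-p_j)$ is orthogonal to $x$ and is a combination of $q_i$ and $q_j$. The quadratic forms of $X$, $H$ and $M$ agree on $x^\perp$. Therefore, $M$ is nonnegative on the span of any $\lfloor r/2\rfloor$ of the $w_{ij}$. We first bound

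$$\tau=\frac1{|J|^2}\sum_{i,j\in J}w_{ij}^HMw_{ij}.$$

By (5), the support function of $\operatorname{conv}\{\zeta_i\}$ is at least $\|h\|/10$ on $x^\perp$. So this convex hull contains the ball of radius $1/10$ of $x^\perp$. In particular, it contains $-\bar\zeta/40$, where $\bar\zeta$ is the mean of the $\zeta_i$. Mixing the corresponding weights with uniform ones gives a probability vector $\pi$ such that

$$\pi_i\ge\frac1{41|J|},\qquad\sum_i\pi_i\zeta_i=0.$$

Thus $\sum_i\pi_ip_i=x$, and

$$\sum_{i,j}\pi_i\pi_j\,w_{ij}^HHw_{ij}=2\eta^2\Big(\sum_i\pi_i\,p_i^HHp_i-x^HHx\Big).$$

All terms on the left are nonnegative, and $|p_i^HHp_i|\le8\varepsilon/\eta^2$. It follows that

$$\tau\le C(\varepsilon+\eta^2\|L\|_F).\tag{7}$$

Next, Lemma 3 gives $M=S+R$ with $S\succeq0$, $\operatorname{tr}S\le C\tau$ and $\|R\|_F\le C\tau/\sqrt r$. Consider the identity

$$\mathcal A(L)+(\operatorname{tr}R)\mathbf 1=\mathcal A(H)-\mathcal A(S)-\big[\mathcal A(R)-(\operatorname{tr}R)\mathbf 1\big].$$

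The $\ell_1$-norm of the left-hand side is at least $\|\mathcal B(L)\|_1$, with $\mathcal B$ as in Lemma 1. The three parts of that lemma, followed by (7), yield

$$c\|L\|_F\le2\varepsilon+9\operatorname{tr}S+C\Big(1+\frac n{\sqrt N}\Big)\|R\|_F\le C\Lambda\varepsilon+C\eta^2\Lambda\|L\|_F.$$

By (6), the last term can be absorbed, so $\|L\|_F\le C\Lambda\varepsilon$. Then (7) gives $\tau\le C\varepsilon$, and $\|M\|_F\le\operatorname{tr}S+\|R\|_F\le C\varepsilon$. ∎

For a fixed unit signal and exact data, the set $J$ of Lemma 2 lies in $\{i:y_i\le4\eta^2\}$, which has at most $Cn$ elements with probability at least $1-e^{-cn}$. So, in (2), it suffices to keep all the equations and the $O(n^2)$ inequalities between the $Cn$ smallest measurements.

### 4.2 Sharpness

The factor $n/\sqrt{rN}$ cannot be improved by more than $C\sqrt{\log n}$.

**Theorem 5.** *Fix a unit vector $x_0$, and let $y=\mathcal A(X_0)$ and $n\log^2n\le N\le cn^2/(r\log n)$. With probability at least $1-C/n$, for every $0\le\varepsilon\le\sqrt{rN\log n}/n$, (4) has a solution with*

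$$\|X-X_0\|_F\ge\frac{c\,n\,\varepsilon}{\sqrt{rN\log n}}.$$

*Proof.* Let $C_2\ge1$ be the constant in Lemma 4(c) for $K=\|y_1+1\|_{\psi_1}$. For $m=N$, the parameter $\kappa$ of that lemma lies between $\sqrt{rN\log n}/n$ and twice this value, and we may assume $C_2\kappa\le1$. Apply the lemma with

$$V=x_0^\perp,\qquad z_i=P_Vq_i,\qquad b_i=y_i+C_2\kappa,\qquad\mu=1+C_2\kappa.$$

This gives $G\in\mathcal K_r$ with $Gx_0=0$ and $\mathcal A(G)=y+C_2\kappa\mathbf 1$. For $s=\varepsilon/(C_2\kappa)\le1$, the matrix $X=(1-s)X_0+sG$ solves (4), and $x_0^H(X-X_0)x_0=-s$. ∎

## 5 Sparse signals

We return to exact data and denote by (1+) the program (1) with the inequalities of (2) added. The norms in $f$ may depend on the $q_i$. We only assume that

$$\|u\|\le\|u\|_{(j)}\le3\|u\|.$$

This covers the weights of [14] with probability tending to one. Indeed, once divided by $\sqrt N$, they concentrate uniformly around $\sqrt2$, $\sqrt3$ or $2$, by a sixth-moment bound. The only exceptions multiply the imaginary parts of the $X_{jj}$, which vanish.

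**Theorem 6.** *Fix a unit vector $x_0$ with $k$ nonzero entries. Each statement below holds with probability at least $1-C/n$.*

1. *$X_0$ is the unique solution to (1) if $N\ge Ckn$, and to (1+) if $N\ge C\min(kn,N_2)$.*
2. *$X_0$ does not solve (1) if $N\le c\min(n\|x_0\|_1^2,\ n^2/\log n)$.*
3. *$X_0$ does not solve (1+) if $N\le c\min(n\|x_0\|_1^2,\ N_2/(\log n)^\gamma)$.*

The proof is in Appendix B.2. When the nonzero entries have equal moduli, $\|x_0\|_1^2=k$ and the bounds match up to the logarithms. The new inequalities then lower the order of the threshold as soon as $k\gg n^{1/5}$ in the real case and $k\gg n^{1/3}$ in the complex case.

One could instead impose compatibility on the original groups, through $|q_i^HXe_j|^2\le y_iX_{jj}$. Appendix B.2 shows that, for $k\le n/2$, statement 2 remains true with these constraints added.

## 6 Conclusions

Forming the groups of [14] along the measurement vectors gives an SOCP that needs neither sparsity nor an initial estimate. Its threshold has exponent $6/5$ over the reals and $4/3$ over the complex numbers, and larger submatrices interpolate between these values and the linear rate of semidefinite programming.

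A factor $(\log n)^\gamma$ remains between Theorems 2 and 3. Moreover, the lower bounds concern the cones $\mathcal K_r$. Whether other cones of polynomial size, built from the $q_i$ alone, achieve smaller exponents is left open.

## References

1. R. Adamczak, A. E. Litvak, A. Pajor, and N. Tomczak-Jaegermann. Restricted isometry property of matrices with independent columns and neighborly polytopes by random sampling. arXiv:0904.4723.
2. S. Bahmani and J. Romberg. Phase retrieval meets statistical learning theory: a flexible convex relaxation. arXiv:1610.04210.
3. A. S. Bandeira, A. Maillard, S. Mendelson, and E. Paquette. Fitting an ellipsoid to a quadratic number of random points. arXiv:2307.01181.
4. B. Barak, P. Raghavendra, and D. Steurer. Rounding semidefinite programming hierarchies via global correlation. In *FOCS*, 2011.
5. G. Blekherman, S. S. Dey, M. Molinaro, and S. Sun. Sparse PSD approximation of the PSD cone. arXiv:2002.02988.
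6. E. J. Candès and X. Li. Solving quadratic equations via PhaseLift when there are about as many equations as unknowns. arXiv:1208.6247.
7. P. Chen, A. Fannjiang, and G.-R. Liu. Phase retrieval by linear algebra. *SIAM J. Matrix Anal. Appl.*, 38, 2017.
8. Y. Chen, Y. Chi, and A. J. Goldsmith. Exact and stable covariance estimation from quadratic sampling via convex programming. *IEEE Trans. Inf. Theory*, 61, 2015.
9. Y. Chen, E. N. Epperly, J. A. Tropp, and R. J. Webber. Randomly pivoted Cholesky: practical approximation of a kernel matrix with few entry evaluations. arXiv:2207.06503.
10. L. Demanet and P. Hand. Stable optimizationless recovery from phaseless linear measurements. arXiv:1208.1803.
11. H. Fawzi. On polyhedral approximations of the positive semidefinite cone. arXiv:1811.09649.
12. T. Goldstein and C. Studer. PhaseMax: convex phase retrieval via basis pursuit. arXiv:1610.07531.
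13. S. Kim and M. Kojima. Exact solutions of some nonconvex quadratic optimization problems via SDP and SOCP relaxations. *Comput. Optim. Appl.*, 26, 2003.
14. F. Lauer and H. Ohlsson. Sparse phase retrieval via group-sparse optimization. arXiv:1402.5803.
15. X. Li and V. Voroninski. Sparse signal recovery from quadratic measurements via convex programming. *SIAM J. Math. Anal.*, 45, 2013.
16. R. Nenadov and L. Verlinde. Positive semidefiniteness of random submatrices. arXiv:2611.25662.
17. S. Oymak, A. Jalali, M. Fazel, Y. C. Eldar, and B. Hassibi. Simultaneously structured models with application to sparse and low-rank matrices. *IEEE Trans. Inf. Theory*, 61, 2015.
18. A. Potechin, P. Turner, P. Venkat, and A. S. Wein. Near-optimal fitting of ellipsoids to random points. In *COLT*, 2023.
19. D. Song and P. A. Parrilo. On approximations of the PSD cone by a polynomial number of smaller-sized PSD cones. arXiv:2105.02080.
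20. R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
21. I. Waldspurger, A. d'Aspremont, and S. Mallat. Phase recovery, MaxCut and complex semidefinite programming. arXiv:1206.0102.

## A Lemmas

We use standard tools from [20]. In particular, a $d\times k$ standard Gaussian matrix $Z$ satisfies, with probability at least $1-2e^{-u^2}$,

$$\|Z^HZ/d-I\|\le C(\delta+\delta^2),\qquad\delta=(\sqrt k+u)/\sqrt d.\tag{8}$$

For independent centered variables with $\|\xi_l\|_{\psi_1}\le K$, Bernstein's inequality gives, with probability at least $1-2e^{-u}$,

$$|\langle\xi,a\rangle|\le CK(\sqrt u\,\|a\|+u\|a\|_\infty).\tag{9}$$

Finally, for $R\in\mathbb H^n$, the variable $q_1^HRq_1-\operatorname{tr}R$ has variance $2\|R\|_F^2/\beta$ and $\psi_1$-norm at most $C\|R\|_F$.

Part (b) of the first lemma is the mixed-norm isometry of [8].

**Lemma 1.** *Let $\mathcal B(L)=(\mathcal A(L)_{2i}-\mathcal A(L)_{2i-1})_{i\le N/2}$, and let $\rho\ge1$ be an integer. If $N\ge C\rho n$, then, with probability at least $1-Ce^{-cN}$:*

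*(a) $\sum_iq_iq_i^H\preceq9NI$;*

*(b) $c\|L\|_F\le\|\mathcal B(L)\|_1/N\le C\|L\|_F$ for all $L\in\mathbb H^n$ of rank at most $\rho$;*

*(c) $\|\mathcal A(R)-(\operatorname{tr}R)\mathbf 1\|_1/N\le C(1+n/\sqrt N)\|R\|_F$ for all $R\in\mathbb H^n$.*

*Proof.* Part (a) follows from (8).

For (b), let $\|L\|_F=1$. The entries of $\mathcal B(L)$ are independent and centered, with variance $4/\beta$ and bounded $\psi_1$-norm. Their absolute means thus lie in $[c,C]$. By (9), the bounds hold on a $\delta$-net of the unit-norm matrices of rank at most $\rho$, which can be taken of size $(C/\delta)^{C\rho n}$. A difference of two such matrices is a sum of two orthogonal Hermitian matrices of rank at most $\rho$. For a small constant $\delta$, the upper bound therefore extends from the net to all $L$, and then so does the lower bound.

For (c), let $\Phi(Q)$ be the supremum of the left-hand side over $\|R\|_F\le1$, where $Q=[q_1,\dots,q_N]$. Symmetrization and contraction, with independent signs $s_i$, give

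$$\mathbb E\Phi\le\sqrt2+\frac4N\,\mathbb E\Big\|\sum_is_i(q_iq_i^H-I)\Big\|_F\le C\Big(1+\frac n{\sqrt N}\Big).$$

On the set $\|Q\|\le3\sqrt N$, the function $\Phi$ is $6/\sqrt N$-Lipschitz in Frobenius norm. Extend it to all $Q$ with the same Lipschitz constant. By (a) and Markov's inequality, the extension has median at most $4\mathbb E\Phi$. Gaussian concentration concludes. ∎

**Lemma 2.** *There is a constant $C_1$ such that the following holds for $\eta\le1$. If $N\eta^\beta\ge C_1n$, a fixed unit vector has an $\eta$-balanced set with probability at least $1-Ce^{-cn}$. If $N\eta^\beta\ge C_1n\log n$, all unit vectors have one, with the same probability.*

*Proof.* Fix $x$ and let $J=\{i:\eta\le|x^Hq_i|\le2\eta\}$. Each index lies in $J$ with probability at least $c\eta^\beta$. So $|J|\ge cN\eta^\beta$, except with probability $e^{-cN\eta^\beta}$. Conditionally on all the $x^Hq_i$, we have $\zeta_i=\theta_iz_i$ for $i\in J$, where $\theta_i\in[1/2,1]$ and the $z_i$ are independent standard Gaussian vectors of $x^\perp$.

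For a unit vector $h\perp x$,

$$\mathbb E(\Re\,h^Hz_i)_+=(2\pi\beta)^{-1/2}>0.28.$$

Hence the mean of $(\Re\,h^Hz_i)_+$ over $J$ is at least $0.25$, except with probability $e^{-c|J|}$. By (8), $\sum_Jz_iz_i^H\preceq9|J|I$ with a similar probability, and the mean is then 3-Lipschitz in $h$. A $0.01$-net of size $e^{Cn}$ shows that it is at least $0.22$ for all unit $h\perp x$. Thus (5) holds with the better constants $0.11$ and $3$, except with probability $Ce^{-cN\eta^\beta}$.

For the second claim, apply this to all $x$ in an $n^{-5}$-net of the sphere, of size $e^{Cn\log n}$. We have $\eta\ge1/n$ because $N\le n^2$, and $\|q_i\|\le3n$ by Lemma 1(a). Replacing $x$ by a unit vector $x'$ with $\|x'-x\|\le n^{-5}$ changes $x^Hq_i$ by at most $\eta/2$, and each $\zeta_i$, $i\in J$, by at most $19n^{-2}$. A unit vector $h\perp x'$ has a projection on $x^\perp$ of norm at least $1-n^{-5}$. So the same $J$ is $\eta$-balanced for $x'$. ∎

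The next lemma uses the trace decrement of pivoted Cholesky factorization [9], in the spirit of the conditioning argument of [4]. A related square-root rate for random submatrices appears in [16].

**Lemma 3.** *Let $\zeta$ be a finitely supported random vector in a Euclidean space over $\mathbb F$, with $\mathbb E(\Re\,h^H\zeta)_+\ge\|h\|/10$ for all $h$. Let $w$ be the difference of two independent copies of $\zeta$. Assume that a Hermitian $M$ is nonnegative on the span of any $s\ge1$ values of $w$, and let $\tau=\mathbb Ew^HMw$. Then $M=S+R$, with*

$$S\succeq0,\qquad\operatorname{tr}S\le100\tau,\qquad\|R\|_F\le200\tau/\sqrt s.$$

*Proof.* The assumption for $h$ and $-h$ gives $\mathbb E|\Re\,h^H\zeta-a|\ge\|h\|/10$ for every real $a$. Hence

$$\mathbb E|\Re\,h^Hw|\ge\|h\|/10,\qquad \Sigma:=\mathbb Eww^H\succeq I/100.\tag{10}$$

Suppose first that $s=1$. Take four independent copies $\zeta^1,\dots,\zeta^4$, and set $w=\zeta^1-\zeta^2$, $w'=\zeta^3-\zeta^4$ and $D_{ij}=(\zeta^i-\zeta^j)^HM(\zeta^i-\zeta^j)\ge0$. Then

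$$2\Re\,w^HMw'=D_{14}+D_{23}-D_{13}-D_{24}.$$

Using (10), Minkowski's inequality in an orthonormal basis $(e_j)$, and (10) again,

$$2\tau\ge\mathbb E|\Re\,w^HMw'|\ge\frac{\mathbb E\|Mw'\|}{10}\ge\frac1{10}\Big(\sum_j\big(\mathbb E|e_j^HMw'|\big)^2\Big)^{1/2}\ge\frac{\|M\|_F}{100}.$$

So we can take $S=0$.

Suppose now that $s\ge2$. Replace $w$ by $\Sigma^{-1/2}w$ and $M$ by $\Sigma^{1/2}M\Sigma^{1/2}$, so that $\mathbb Eww^H=I$ and $\operatorname{tr}M=\tau$. By (10), it suffices to obtain $\operatorname{tr}S\le\tau$ and $\|R\|_F^2\le\tau^2/(s-1)$ in these coordinates.

Start from $M_0=M$. Suppose that $j\le s-2$, that $M_j\preceq M$, and that $M_j$ is nonnegative on the span of any $s-j$ values of $w$. Then $0\le\operatorname{tr}M_j\le\tau$. If $\|M_j\|_F^2\le\tau^2/(s-1)$, stop with $R=M_j$. Otherwise, since $\mathbb E\|M_jw\|^2=\|M_j\|_F^2$, some value $u$ of $w$ satisfies

$$\|M_ju\|^2>\frac\tau{s-1}\,u^HM_ju.$$

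We have $u^HM_ju>0$. If not, the Cauchy–Schwarz inequality on two-dimensional spans would make $M_ju$ orthogonal to all values of $w$, hence zero. Define

$$M_{j+1}=M_j-\frac{M_juu^HM_j}{u^HM_ju}.$$

Since $v^HM_{j+1}v=\min_{a\in\mathbb F}(v+au)^HM_j(v+au)$, this matrix is nonnegative on the span of any $s-j-1$ values of $w$. The trace has decreased by more than $\tau/(s-1)$. After $s-1$ such steps, we would get $\mathbb Ew^HM_{s-1}w<0$, although $M_{s-1}$ is nonnegative on each value of $w$. So the process stops earlier. ∎

All lower bounds rest on the last lemma. Perturbing a multiple of the identity to fit the data is an idea from ellipsoid fitting [3, 18]. Here, the perturbation is too large to preserve semidefiniteness, and the point is to control it on small subspaces.

**Lemma 4.** *Let $V\subset\mathbb F^n$ have dimension $d\ge n/3$, let $n/2\le m\le n^2$ and $2\le r\le n$, and set*

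$$\kappa=\frac1n\sqrt{r\log n\,(m+n\log^2n)}.$$

*Let $Z=[z_1,\dots,z_m]$ have independent standard Gaussian columns in $V$. Let $b_1,\dots,b_m$ be i.i.d. real variables, independent of $Z$, with $\|b_1\|_{\psi_1}\le K$. Let $\mu\ge1/2$ satisfy $|\mu-\mathbb Eb_1|\le n/m$.*

*There are $c,C$, depending only on $K$, such that if $\kappa\le c$, then with probability at least $1-C/n$ some $G\in\mathbb H^n$ with range in $V$ satisfies:*

*(a) $z_i^HGz_i=b_i$ for all $i$, $\operatorname{tr}G=\mu$ and $\|G\|_F\le C\sqrt m/n$;*

*(b) $u^HGu\ge\|P_Vu\|^2/(4d)$ for all $r$-sparse $u\in\mathbb F^n$;*

*(c) $(Za)^HG(Za)\ge\sum_i|a_i|^2(b_i-C\kappa)$ for all $r$-sparse $a\in\mathbb F^m$.*

*Proof.* Put $t=r\log n$, $\sigma=\sqrt m/n$ and $\epsilon_k=\sqrt{k\log(em/k)/n}$, which increases for $1\le k\le m$. We will use

$$\sigma\sqrt t\le\kappa,\qquad t\log^2n/n\le\kappa^2,\qquad\epsilon_r\log n\le C\kappa.\tag{11}$$

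*Step 1: construction.* Condition on $d/2\le\|z_i\|^2\le2d$ for all $i$, an event of probability at least $1-e^{-cn}$. The directions $\omega_i=z_i/\|z_i\|$ remain independent and uniform. The variables $\xi_i=db_i/\|z_i\|^2-\mu$ are i.i.d. and independent of $\Omega=[\omega_1,\dots,\omega_m]$. They satisfy $\|\xi_i\|_{\psi_1}\le C$ and $|\mathbb E\xi_i|\le Cn/m$, because $d/\|z_i\|^2$ has mean $1+O(1/n)$.

Let $F_i=\omega_i\omega_i^H-P_V/d$, and let $\Theta=I+E$ be their Gram matrix, with entries $|\omega_i^H\omega_l|^2-1/d$. The $F_i$ are centered, have squared norm $1-1/d$, and lie in the space of traceless Hermitian operators on $V$, whose real dimension $D$ is of order $n^2$. For $U$ in this space and a standard Gaussian $z$ with direction $\omega$, we have $d\,\omega^HU\omega=\mathbb E[z^HUz\mid\omega]$. Jensen's inequality thus gives

$$\|\langle F_i,U\rangle\|_{\psi_1}\le C\|U\|_F/n.$$

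We use [1, Theorem 3.3 and (3.9)] in the following form. For $m\le D$ independent centered vectors of norm $\sqrt D$ in $\mathbb R^D$, whose one-dimensional marginals have bounded $\psi_1$-norm, the Gram matrix $\Gamma$ satisfies

$$\|\Gamma/D-I\|\le C\sqrt{m/D}\,\log\big(e\sqrt{D/m}\big)$$

with probability at least $1-Ce^{-c\sqrt m}$. Since $m/D\le C\kappa^2$, we obtain $\|E\|\le1/2$. Define

$$\lambda=\Theta^{-1}\xi,\qquad G=\frac1d\Big(\mu P_V+\sum_l\lambda_lF_l\Big).$$

Then $d\,\omega_i^HG\omega_i=\mu+\xi_i$, $\operatorname{tr}G=\mu$ and $\|G\|_F^2=\mu^2/d+\xi^T\Theta^{-1}\xi/d^2$. Chebyshev's inequality gives $\|\xi\|^2\le Cm$ with probability at least $1-C/n$. This proves (a).

*Step 2: test pairs.* We consider pairs $(v,a)$ of two kinds.

- The vector $a$ lies in a fixed $1/4$-net of the unit sphere of an $r$-dimensional coordinate subspace of $\mathbb F^m$, and $v=\Omega a$.
- We have $a=0$, and $v$ lies in a fixed $1/4$-net of the unit sphere of $P_VW$, for an $r$-dimensional coordinate subspace $W$ of $\mathbb F^n$.

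There are at most $(Cm/r)^r\le e^{3t}$ pairs. For each, put $h=\Omega^Hv-a$. We claim that, with probability at least $1-C/n$, all pairs satisfy

$$\big|\|v\|^2-1\big|\le C\epsilon_r,\qquad\|h_T\|\le C\epsilon_k\quad\text{whenever }|T|=k\ge r,\tag{12}$$

$$\Big|\sum_{l\notin\operatorname{supp}a}\big(|h_l|^2-\|v\|^2/d\big)\Big|\le C\kappa.\tag{13}$$

Indeed, (8), a union bound and the normalization of the columns give

$$\|\Omega_T^H\Omega_T-I\|\le C(\epsilon_k+\epsilon_k^2)\quad\text{for all }k\text{ and }|T|=k.$$

For the first kind, this bounds $\big|\|v\|^2-1\big|$. If $\epsilon_k\le1$, the bound on $h_T$ follows by applying it to $T\cup\operatorname{supp}a$. If $\epsilon_k>1$, it follows from $\|h_T\|\le\|\Omega_T\|\|v\|+1$.

For the second kind, $Z_T^Hv$ is a standard Gaussian vector of dimension $k$ before the conditioning of Step 1. A union bound over the at most $\exp(Cn\epsilon_k^2)$ choices of $T$ and $v$ gives (12).

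Finally, given the $\omega_l$ with $l\in\operatorname{supp}a$, the terms of (13) are independent and centered, with $\psi_1$-norm at most $C\|v\|^2/n$. So (13) follows from (9) with $u=5t$, and (11).

The same argument applies to the pairs $(\omega_i,e_i)$, with $r$ replaced by 1 in (12). We now fix an $\Omega$ with all these properties.

*Step 3: flat vectors.* Call $\phi\in\mathbb R^m$ *flat* if

$$\|\phi\|_\infty\le C\log n/n,\qquad\|\phi\|\le C\sigma,\qquad|\langle\mathbf 1,\phi\rangle|\le C\kappa.$$

For a test pair, let $B$ consist of $\operatorname{supp}a$ and the indexes of the $r$ largest $|h_l|$. By (12), $\|h_B\|\le C\epsilon_r$, and for $k\ge r$ the $k$th largest $|h_l|^2$ is at most $C\log(em/k)/n$. Since $\sum_{k\le m}\log^2(em/k)\le Cm$, these bounds and (13) show that

$$\phi_l=\mathbf 1_{l\notin B}\,|h_l|^2-\|v\|^2/d\tag{14}$$

defines a flat vector. For the pairs $(\omega_i,e_i)$, no entry has to be removed, so the rows of $E$ are flat as well.

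For a flat $\phi$, the vector $\chi=\Theta^{-1}\phi=\phi-E\chi$ then satisfies

$$\|\chi\|\le C\sigma,\qquad\|\chi\|_\infty\le C\Big(\frac{\log n}n+\sigma^2\Big),\qquad|\langle\mathbf 1,\chi\rangle|\le C\kappa+\|E\mathbf 1\|\|\chi\|\le\frac{C\kappa m}n.$$

Therefore, $\langle\lambda,\phi\rangle=\langle\xi,\chi\rangle$ has mean $O(\kappa)$. By (9) and (11), it is $O(\kappa)$ except with probability $2e^{-5t}$. Apply this to all vectors (14) and all rows of $E$, and recall that $\lambda-\xi=-E\lambda$. Together with the tail bound on the $\xi_i$, this gives, with probability at least $1-C/n$,

$$|\langle\lambda,\phi\rangle|\le C\kappa\ \text{ for all vectors (14)},\qquad\|\lambda-\xi\|_\infty\le C\kappa,\qquad\|\lambda\|_\infty\le C\log n.$$

*Step 4: conclusion.* Since $\Omega^Hv=a+h$, every test pair satisfies

$$\begin{aligned}d\,v^HGv&=\mu\|v\|^2+\sum_l\lambda_l|a_l|^2+2\sum_l\lambda_l\Re(\bar a_lh_l)+\sum_{l\in B}\lambda_l|h_l|^2+\langle\lambda,\phi\rangle\\&=\mu+\sum_l\xi_l|a_l|^2+O(\kappa),\end{aligned}$$

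where the third and fourth terms are $O(\epsilon_r\log n)=O(\kappa)$. The norm of a Hermitian form is at most twice its largest modulus on a $1/4$-net.

For the second kind of pairs, apply this to $d\,v^HGv-\mu\|v\|^2$. Since $\mu\ge1/2$, this gives (b). For the first kind, we obtain, for all $r$-sparse $a$,

$$d\,(\Omega a)^HG(\Omega a)\ge\sum_l|a_l|^2(\mu+\xi_l-C\kappa).$$

Replacing $a_l$ by $a_l\|z_l\|/\sqrt d$ gives (c). ∎

## B Proofs

### B.1 Proof of Theorem 3

Lemma 4(c) is only useful for measurements larger than $C\kappa$, so we fit the smallest ones separately.

Let $\delta\le1/16$ be a small absolute constant, $\eta=(\delta n/(2N))^{1/\beta}$ and $I_0=\{i:y_i<\eta^2\}$. Since $\mathbb P(y_i<\eta^2)\le\eta^\beta$, we have $|I_0|\le\delta n$ with probability at least $1-e^{-cn}$.

Let $Y$ have as columns the projections on $x_0^\perp$ of the $q_i$, $i\in I_0$. Given $I_0$, they are independent standard Gaussian vectors. By (8), the least singular value of $Y$ is at least $\sqrt n/2$ with probability at least $1-2e^{-cn}$. With $Y^\dagger=(Y^HY)^{-1}Y^H$, set

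$$G_0=(Y^\dagger)^H\operatorname{diag}(y_{I_0})\,Y^\dagger,$$

or $G_0=0$ if $I_0$ is empty. Writing $U$ for the range of $Y$, we have

$$0\preceq G_0\preceq\frac{4\eta^2}nP_U,\qquad G_0x_0=0,\qquad q_i^HG_0q_i=y_i\quad(i\in I_0).$$

Condition on $I_0$ and on the $q_i$, $i\in I_0$. Let $V$ be the orthogonal complement of $x_0$ and $U$. The remaining $m=N-|I_0|$ measurement vectors are i.i.d. Their components along $x_0$, $U$ and $V$ are independent, and the last two are standard Gaussian. For $i\notin I_0$, put

$$z_i=P_Vq_i,\qquad b_i=y_i-q_i^HG_0q_i,\qquad\mu=1-\operatorname{tr}G_0\ge\tfrac12.$$

The $b_i$ are i.i.d. and independent of the $z_i$, and they have bounded $\psi_1$-norm. Moreover,

$$0\le\mathbb Eb_i-\mu=\mathbb E[y_i\mid y_i\ge\eta^2]-1\le2\eta^\beta\le n/m.$$

With probability at least $1-Ne^{-cn}$, we also have $\|P_Uq_i\|^2\le2\delta n$ for all $i\notin I_0$. In this case,

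$$b_i\ge\eta^2-8\delta\eta^2\ge\eta^2/2.\tag{15}$$

It remains to compare $\kappa$ with $\eta^2$. Write the hypothesis as $N\le\bar N=c_0\,n\,(n/(r\log n))^\gamma$. The bound on $r$ and $\gamma\ge1/5$ give $\bar N\ge n\log^2n$ for large $n$. Since $1+4/\beta=1/\gamma$,

$$\frac{\kappa^2}{\eta^4}\le C\,\frac{r\log n}n\Big(\frac{\bar N}n\Big)^{1+4/\beta}=Cc_0^{1/\gamma}.$$

For small $c_0$, Lemma 4 thus applies, and the quantity $C\kappa$ in its part (c) is at most $\eta^2/2$. Let $G_1$ be the matrix that it provides. We have $G_1q_i=0$ for $i\in I_0$, so (15) and part (c) give $G_1\in\mathcal K_r$.

The matrix $G=G_0+G_1$ then solves (3), annihilates $x_0$ and has trace one. Its norm is bounded by part (a) and $\|G_0\|_F\le4/\sqrt n$. Its $r\times r$ principal submatrices are positive semidefinite by part (b) and $G_0\succeq0$. ∎

### B.2 Proof of Theorem 6

For statement 1, let $X_0+H$ be feasible for (1) with $f(X_0+H)\le f(X_0)$, and let $T$ be the support of $x_0$. The triangle inequality gives $\sum_{j\notin T}\|He_j\|\le3\sum_{j\in T}\|He_j\|$, so

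$$\|H\|_*\le\sum_j\|He_j\|\le4\sqrt k\,\|H\|_F.$$

Split the spectral decomposition of $H$ into blocks $H_0,H_1,\dots$ of $\rho$ eigenvalues, in order of decreasing modulus. Then $\sum_{l\ge1}\|H_l\|_F\le\|H\|_*/\sqrt\rho$. Since $\mathcal B(H)=0$, Lemma 1(b) gives $\|H_0\|_F\le C\sum_{l\ge1}\|H_l\|_F$. Hence

$$\|H\|_F\le C\sqrt{k/\rho}\,\|H\|_F,$$

and $H=0$ when $\rho$ is a large constant multiple of $k$. This settles both programs for $N\ge Ckn$. For $N\ge CN_2$, Theorem 2 shows that $X_0$ is the only feasible point of (1+).

For statements 2 and 3, there is a feasible $G$ with $\|G\|_F\le C\sqrt N/n$. For (1), it is given by Lemma 4 with $r=2$, $V=x_0^\perp$, $z_i=P_Vq_i$, $b_i=y_i$ and $\mu=1$. For (1+), it is given by Theorem 3. In both cases,

$$f(G)\le3\sqrt n\,\|G\|_F\le C\sqrt{N/n}<\|x_0\|_1\le f(X_0).$$

This proves the theorem. ∎

For the last claim of Sect. 5, take instead $V=\operatorname{span}\{e_j:j\notin T\}$ in Lemma 4, and let $X=(1-s)X_0+sG$ with $0<s<1$. By convexity, $f(X)<f(X_0)$. For $j\in T$, the constraint $|q_i^HXe_j|^2\le y_iX_{jj}$ follows from $(1-s)^2\le1-s$. For $j\notin T$, it reads $s|q_i^HGe_j|^2\le y_iG_{jj}$. This holds for small $s$, since $G_{jj}>0$ by Lemma 4(b) and all $y_i$ are almost surely positive.
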